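\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\Orb}{\mathcal O}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the spectra of spherically quasi-convex quadratic functions with a prescribed minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which lists $\lambda_1<\lambda_2\le\dots\le\lambda_n$, $n\ge3$, are spectra of quadratic functions that are spherically quasi-convex on the spherical positive orthant and have a prescribed minimizer in it. A majorization condition is shown to be sufficient. It is necessary up to the factor $(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$, which is at most $2$ for such spectra. Examples show that this factor is attained and that the exact problem is NP-hard. If the minimizer is the center of the orthant and $n$ is even, then a list occurs if and only if $\sum_{i\ge3}(\lambda_i-\lambda_2)\le\lambda_2-\lambda_1$. For the center and odd $n$, this inequality becomes sufficient when its right side is multiplied by $1-1/n$, and no larger factor works. As an application, a list formed by $1$ and $n-1$ nonpositive numbers is the spectrum of a symmetric doubly stochastic matrix whenever its sum is at least $0$ for even $n$, or at least $1/n$ for odd $n$. Both bounds are sharp, which settles a problem of Gnacik and Kania.
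\end{abstract}

\noindent{\bf Keywords:} Sphere, spherical quasi-convexity, quadratic functions, positive orthant, Schur--Horn theorem, inverse eigenvalue problem.

\section{Introduction}

This paper is concerned with the eigenvalues of a symmetric matrix $A$ whose quadratic function $q_A(x)=\langle Ax,x\rangle$ is spherically quasi-convex on $\C:=\SP^{n-1}\cap\R^n_{++}$, where $n\ge3$. Such functions were studied by Ferreira, N\'emeth and Xiao \cite{FNX1,FNX2}, in connection with minimization on the sphere and with copositivity. Write the eigenvalues of $A$ as $\lambda_1<\lambda_2\le\dots\le\lambda_n$ and set
\begin{equation}\label{eq:theta}
\theta_j:=\frac{\lambda_{j+1}-\lambda_2}{\lambda_2-\lambda_1},\qquad j=1,\dots,n-1,
\end{equation}
so that $0=\theta_1\le\dots\le\theta_{n-1}$. In \cite[Example~3]{FNX1}, spherically quasi-convex functions are constructed with a given minimizer $v\in\C$ and a given spectrum, provided that
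\begin{equation}\label{eq:old}
\theta_{n-1}\le\frac{\alpha^2}{n-2},\qquad \alpha:=\min_i v_i .
\end{equation}
At the center $u:=(1,\dots,1)^\top/\sqrt n$, this forces $\theta_1+\dots+\theta_{n-1}\le 1/n$.

Our goal is to find how far \eqref{eq:old} can be relaxed. Let $\sigma_k$ be the sum of the $k$ smallest of the numbers $v_1^2,\dots,v_n^2$. In Theorem~\ref{th:general} we show that, for a function with the given spectrum and minimizer to exist, the conditions
\[
\theta_1+\dots+\theta_k\le\sigma_k
\qquad\text{and}\qquad
\theta_1+\dots+\theta_k\le(1+\theta_k)\sigma_k,
\qquad k=1,\dots,n-1,
\]
are sufficient and necessary, respectively. Examples show that each bound can be the exact one, and that deciding the cases between them is NP-hard. At the center, Theorem~\ref{th:center} shows that the best bound on $\sum_j\theta_j$ is $1$ for even $n$ and $1-1/n$ for odd $n$. For odd $n\ge9$, the bound $1$ remains valid if at least three of the $\theta_j$ lie on each side of their mean. The main tool for an arbitrary minimizer is an extension of Horn's theorem \cite{Horn} to matrices supported on an arbitrary subspace.

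The question is closely related to the nonnegative inverse eigenvalue problem. A list $(1,-t_1,\dots,-t_{n-1})$ with $t_j\ge0$ and $\sum_jt_j\le1$ is called a \emph{Sule\u{\i}manova spectrum}. Fiedler \cite{Fiedler} realized each such list by a symmetric nonnegative matrix, without prescribing the Perron vector. Soules \cite{Soules} gave a sufficient condition in which this vector is prescribed. Prescribing it to be $u$ means asking for a symmetric doubly stochastic matrix. Johnson and Paparella \cite[Problem~6.2 and Theorem~6.3]{JP} recorded the problem of doubly stochastic realizability and solved it when a Hadamard matrix of order $n$ exists. For odd $n$, the list $(1,0,\dots,0,-1)$ is an obstruction; see \cite{Nader}, which also refines the conditions of \cite{PM,Soules}. For general $n$, the best bound on the sum that we know of is $\sum_jt_j\le1/2$, due to Gnacik and Kania \cite{GK}. They asked for which $\delta>0$ the condition $\sum_jt_j\le1-\delta$ suffices \cite[Problem~1]{GK}. Corollary~\ref{cor:ds} answers this in every order, and extends the theorem of Johnson and Paparella to all even orders.

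Section~\ref{sec:basic} fixes the notation and states the known results that we use. Section~\ref{sec:diag} constructs matrices on a subspace with given spectrum and bounded or constant diagonal. Section~\ref{sec:qc} applies these constructions to an arbitrary minimizer, and Section~\ref{sec:center} to the center. Section~\ref{sec:final} describes what is left open.

\section{Basic results}\label{sec:basic}

We denote by $e^i$ the canonical unit vectors, by $\one$ the vector of ones of the appropriate size, and by $v^\perp$ the hyperplane orthogonal to $v$. The sum of the $k$ smallest components of a vector $p$ is $\sigma_k(p)$. For a subspace $L\subseteq\R^n$ of dimension $d$ and $t\in\R^d$, let
\[
\Orb(L,t):=\Big\{\sum_{j=1}^d t_jw^j(w^j)^\top~:~w^1,\dots,w^d\text{ is an orthonormal basis of }L\Big\}.
\]
This set is compact. It is preserved by $P\mapsto U^\top PU$ whenever $U$ is orthogonal and $UL=L$.

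A function on $\C$ is \emph{spherically quasi-convex} if it is quasi-convex along every minimal geodesic segment in $\C$. A symmetric matrix $B$ is \emph{copositive} if $\langle Bx,x\rangle\ge0$ for all $x\in\R^n_+$. The next statement is taken from \cite[Theorems~2 and~3]{FNX1}.

\begin{theorem}\label{th:FNX}
Let $A$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.
\begin{enumerate}
\item[(i)] The function $q_A$ is spherically quasi-convex on $\C$ if and only if $\varphi_A(x):=\langle Ax,x\rangle/\|x\|^2$ is quasi-convex on $\R^n_{++}$.
\item[(ii)] If $\lambda_1<\lambda_2$, the matrix $\lambda_2I-A$ is copositive, and $\lambda_1$ has an eigenvector in $\R^n_+$, then $q_A$ is spherically quasi-convex on $\C$.
\end{enumerate}
\end{theorem}

We also need the Schur--Horn theorem; see \cite{Horn}.

\begin{theorem}\label{th:Horn}
Let $b,y\in\R^m$. A real symmetric matrix with eigenvalues $b_1,\dots,b_m$ and diagonal $y$ exists if and only if $\sigma_k(b)\le\sigma_k(y)$ for $k=1,\dots,m$, with equality for $k=m$.
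\end{theorem}

Finally, we recall the real Fourier basis, a variant of which is used in \cite{GK}. Let $m\ge2$ and $\ell:=\lfloor(m-1)/2\rfloor$. For $i=1,\dots,m$ and $j=1,\dots,\ell$, put
\[
f^{2j-1}_i:=\sqrt{2/m}\,\cos(2\pi ij/m),\qquad f^{2j}_i:=\sqrt{2/m}\,\sin(2\pi ij/m).
\]
If $m$ is even, put also $f^{m-1}_i:=(-1)^i/\sqrt m$. The vectors $f^1,\dots,f^{m-1}$ form an orthonormal basis of $\one^\perp\subset\R^m$. For $a\in\R^{m-1}$, define
\[
X(a):=\sum_{j=1}^{m-1}a_jf^j(f^j)^\top,\qquad G(a):=\sum_{j=1}^{\ell}|a_{2j}-a_{2j-1}|.
\]
The double angle formulas give
\begin{equation}\label{eq:fourier}
\Big|X(a)_{ii}-\frac1m\sum_{j=1}^{m-1}a_j\Big|
=\frac1m\Big|\sum_{j=1}^{\ell}(a_{2j-1}-a_{2j})\cos\frac{4\pi ij}{m}\Big|\le\frac{G(a)}m .
\end{equation}

\section{Diagonals of matrices with prescribed spectrum on a subspace}\label{sec:diag}

In this section we prove the two existence results on which the paper rests. The first one holds on every subspace. Its proof extends the familiar observation that a vertex of a $d$-dimensional section of a box lies on at least $d$ facets of the box.

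\begin{theorem}\label{th:subspace}
Let $L\subseteq\R^n$ be a subspace of dimension $d\ge1$, let $p\in\R^n_{++}$, and let $0\le t_1\le\dots\le t_d$. If
\begin{equation}\label{eq:maj}
t_1+\dots+t_k\le\sigma_k(p),\qquad k=1,\dots,d,
\end{equation}
then there is $P\in\Orb(L,t)$ such that $P_{ii}\le p_i$ for all $i$.
\end{theorem}

\begin{proof}
Let $\mu\ge0$ be the minimum of $\max_iP_{ii}/p_i$ over $P\in\Orb(L,t)$. Among the minimizers, choose $P$ for which the set $J:=\{i:P_{ii}=\mu p_i\}$ has the least cardinality, and let $k:=\min\{|J|,d\}\ge1$. We will prove that
\begin{equation}\label{eq:claim}
\sum_{i\in J}P_{ii}\le t_1+\dots+t_k .
\end{equation}
Together with \eqref{eq:maj}, this gives $\mu\sigma_k(p)\le\mu\sum_{i\in J}p_i\le\sigma_k(p)$. Hence $\mu\le1$, as required.

If $k=d$, then \eqref{eq:claim} holds because its right side is $\tr P$ and $P$ is positive semidefinite. Assume that $k=|J|<d$, and define
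\[
N:=\{z\in L:z_i=0\text{ for all }i\in J\},\qquad M:=L\cap N^\perp .
\]
Then $\dim M\le k$, and every nonzero $y\in M$ has $y_i\ne0$ for some $i\in J$. For unit vectors $y\in M$ and $z\in N$, let $U_\phi$ be the rotation by the angle $\phi$ from $y$ towards $z$ that fixes $\{y,z\}^\perp$. Put $P(\phi):=U_\phi^\top PU_\phi\in\Orb(L,t)$. Since $z_i=0$ for $i\in J$, we have
\begin{equation}\label{eq:rot}
U_\phi e^i=e^i+y_i\big((\cos\phi-1)y+\sin\phi\,z\big),\qquad i\in J.
\end{equation}
In particular, $P(\phi)_{ii}=P_{ii}$ for all $\phi$ if $i\in J$ and $y_i=0$. For small $|\phi|$, we also have $P(\phi)_{ii}<\mu p_i$ for all $i\notin J$. Hence the following is impossible, because it would decrease either $\mu$ or $|J|$:
\begin{itemize}
\item[$(*)$] there are arbitrarily small $\phi$ such that $P(\phi)_{ii}<P_{ii}$ for all $i\in J$ with $y_i\ne0$.
\end{itemize}

First we show that $PN\subseteq N$. Otherwise, there is a unit vector $z\in N$ with $Pz=\beta y+z'$, where $\beta>0$, $y\in M$ is a unit vector and $z'\in N$. By \eqref{eq:rot},
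\[
\frac{d}{d\phi}P(\phi)_{ii}\Big|_{\phi=0}=2y_i(Pz)_i=2\beta y_i^2,\qquad i\in J.
\]
Thus small negative values of $\phi$ give $(*)$, a contradiction. Since $P$ is symmetric and $PL\subseteq L$, it follows that also $PM\subseteq M$.

Next, suppose that there are unit vectors $y\in M$ and $z\in N$ with $Py=\eta y$, $Pz=\zeta z$ and $\eta>\zeta$. Then \eqref{eq:rot} yields
\[
P(\phi)_{ii}=P_{ii}-(\eta-\zeta)y_i^2\sin^2\phi,\qquad i\in J,
\]
which again gives $(*)$. Therefore, the eigenvalues of $P$ on $M$ are the smallest ones, $t_1,\dots,t_{\dim M}$.

Write $P=P_M+P_N$, where the summands are positive semidefinite and have their ranges in $M$ and $N$. For $i\in J$ we have $(P_N)_{ii}=0$. Hence $\sum_{i\in J}P_{ii}\le\tr P_M\le t_1+\dots+t_k$, which is \eqref{eq:claim}.
\end{proof}

If $L$ is spanned by the vectors $e^i$ belonging to the $d$ smallest components of $p$, then \eqref{eq:maj} is also necessary, by Theorem~\ref{th:Horn}. In this sense, coordinate subspaces are the worst case.

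For $L=\one^\perp$ we want more, namely a constant diagonal. We use the following consequence of Theorem~\ref{th:Horn}.

\begin{lemma}\label{lem:range}
Let $b_1\le\dots\le b_m$ have mean $\bar b$, and let $\rho:=b_m-b_1$. If $y\in\R^m$ has mean $\bar b$ and $|y_i-\bar b|\le\rho/m$ for all $i$, then some symmetric matrix has eigenvalues $b_1,\dots,b_m$ and diagonal $y$.
\end{lemma}

\begin{proof}
We may assume that $\bar b=0$. Fix $1\le k<m$ and let $\kappa:=\min\{k,m-k\}$. Since the components of $y$ sum to zero, $\sigma_k(y)\ge-\kappa\rho/m$. On the other hand,
\[
-m\,\sigma_k(b)=\sum_{i\le k<j}(b_j-b_i).
\]
Expand each difference as a sum of gaps $b_{h+1}-b_h$. A gap with $h\le k$ occurs in the $m-k$ terms with $i=1$, and a gap with $h>k$ occurs in the $k$ terms with $j=m$. Hence $-m\,\sigma_k(b)\ge\kappa\rho$. Thus $\sigma_k(b)\le\sigma_k(y)$, and Theorem~\ref{th:Horn} applies.
\end{proof}

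The next construction uses the standard splitting of a matrix with two equal diagonal blocks and two equal off-diagonal blocks; see \cite{CB}. For symmetric $X,Y\in\R^{m\times m}$, the matrix
\[
S(X,Y):=\frac12\begin{bmatrix}X+Y&X-Y\\X-Y&X+Y\end{bmatrix}
\]
maps $(x,x)$ to $(Xx,Xx)$ and $(x,-x)$ to $(Yx,-Yx)$. We take $X$ with a nearly constant diagonal, and keep the two extreme eigenvalues for $Y$, which corrects the error.

\begin{proposition}\label{pr:flat}
Let $n\ge3$, and let $t_1\le\dots\le t_{n-1}$ be real numbers with mean $\bar t$. Assume that either $n$ is even, or $n\ge9$ is odd and $t_3\le\bar t\le t_{n-3}$. Then some $P\in\Orb(\one^\perp,t)$ has all its diagonal entries equal.
\end{proposition}

\begin{proof}
Adding a constant to all $t_j$ adds to $P$ a multiple of $I-\one\one^\top/n$, which has constant diagonal. Hence we may assume that $\bar t=0$, and we look for $P$ with zero diagonal. Let $\rho:=t_{n-1}-t_1$.

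First assume that $n=2m$. Put $a:=(t_2,\dots,t_m)$, $b:=(t_1,t_{m+1},\dots,t_{2m-1})$ and $X:=X(a)$. Then $G(a)\le\rho$, and the entries of $b$ range over an interval of length $\rho$. The numbers $y_i:=-X_{ii}$ have the same mean as $b$, and by \eqref{eq:fourier} they differ from it by at most $\rho/m$. Lemma~\ref{lem:range} gives a symmetric matrix $Y$ with spectrum $b$ and $Y_{ii}=-X_{ii}$. Since $X\one=0$, the matrix $S(X,Y)$ belongs to $\Orb(\one^\perp,t)$, and its diagonal is zero.

Now assume that $n=2m+1$, with $m\ge4$. By hypothesis, there is $r$ with $3\le r\le2m-3$ and $t_r\le0\le t_{r+1}$. Replacing $t$ by $-t$ and reordering if necessary, we may assume that $t_{r+1}\le-t_r$. Define
\[
c:=t_r+t_{r+1},\qquad\gamma:=\sqrt{-t_rt_{r+1}} .
\]
Then $t_r\le c\le t_{r+1}$ and $\gamma\le-t_r=t_{r+1}-c$.

The two runs $t_2,\dots,t_{r-2}$ and $t_{r+2},\dots,t_{2m-1}$ have $2m-5$ terms in total, so they contain $m-3$ disjoint pairs of consecutive terms. List these pairs one after another, and let $a_3,\dots,a_{m-1}$ be the first $m-3$ numbers of the list. Put $a_1:=c$ and $a_2:=t_{r-1}$. The intervals whose lengths are summed in $G(a)$, together with $[c,t_{r+1}]$, lie in $[t_1,t_{2m}]$ and do not overlap. Therefore,
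\begin{equation}\label{eq:slack}
G(a)+\gamma\le\rho .
\end{equation}
Let $b$ consist of the $m$ terms of $t$ that remain after removing $t_r,t_{r+1},a_2,\dots,a_{m-1}$. These include $t_1$ and $t_{2m}$, and $\sum_jb_j=-\sum_ja_j$. Put $X:=X(a)$ and
\[
y_i:=-X_{ii}+\frac{2\gamma}{\sqrt{mn}}\,f^1_i,\qquad i=1,\dots,m.
\]
Since $f^1\perp\one$, the vector $y$ has mean $\bar b$. From $|f^1_i|\le\sqrt{2/m}$, $n\ge9$, \eqref{eq:fourier} and \eqref{eq:slack}, we obtain
\[
|y_i-\bar b|\le\frac{G(a)+\sqrt{8/n}\,\gamma}{m}\le\frac\rho m .
\]
Hence Lemma~\ref{lem:range} gives a symmetric matrix $Y$ with spectrum $b$ and diagonal $y$. In $\R^n=\R\times\R^m\times\R^m$, consider the orthonormal vectors
\[
g:=\frac{(0,f^1,f^1)}{\sqrt2},\qquad h:=\frac{(2m,-\one,-\one)}{\sqrt{2mn}},
\]
which lie in $\one^\perp$, and the matrix
\[
P:=\begin{bmatrix}0&0\\0&S(X,Y)\end{bmatrix}+\gamma(gh^\top+hg^\top).
\]
We have $P\one=0$, $Ph=\gamma g$ and $Pg=cg+\gamma h$. Thus the eigenvalues of $P$ on the span of $g$ and $h$ are $t_r$ and $t_{r+1}$. The vectors $(0,f^j,f^j)$, $j\ge2$, have the eigenvalues $a_j$, and on the vectors $(0,x,-x)$ the spectrum of $P$ is $b$. Hence $P\in\Orb(\one^\perp,t)$. Its first diagonal entry is $0$, and each of the others has the form
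\[
\frac{X_{ii}+y_i}{2}-\frac{\gamma}{\sqrt{mn}}\,f^1_i=0 .\qedhere
\]
\end{proof}

\section{Spherically quasi-convex quadratic functions with a prescribed minimizer}\label{sec:qc}

In this section we apply Theorem~\ref{th:subspace} to spherical quasi-convexity. \emph{From now on, $n\ge3$, $v\in\C$, $\sigma_k:=\sigma_k(v_1^2,\dots,v_n^2)$, and $t$ denotes a list $0\le t_1\le\dots\le t_{n-1}$.}

\begin{definition}
A list $\lambda_1<\lambda_2\le\dots\le\lambda_n$ is \emph{attainable at $v$} if it is the spectrum of a symmetric matrix $A$ such that $q_A$ is spherically quasi-convex on $\C$ and is minimized on $\C$ at $v$. The list $t$ is \emph{$v$-admissible} if some $P\in\Orb(v^\perp,t)$ satisfies $P_{ii}\le v_i^2$ for all $i$.
\end{definition}

The next lemma connects the two notions. Item (ii) is essentially a combination of Theorem~\ref{th:FNX} and \cite[Proposition~4]{FNX2}; we include a short proof.

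\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(i)] The list $t$ is $v$-admissible if and only if some symmetric nonnegative matrix $B$ with $Bv=v$ has the eigenvalues $1,-t_1,\dots,-t_{n-1}$.
\item[(ii)] Let $A$ be symmetric with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, and let $\theta$ be given by \eqref{eq:theta}. Then $q_A$ is spherically quasi-convex on $\C$ with minimizer $v$ if and only if
\begin{equation}\label{eq:form}
A=\lambda_2I+(\lambda_2-\lambda_1)(P-vv^\top)
\end{equation}
for some $P\in\Orb(v^\perp,\theta)$ with $P_{ii}\le v_i^2$ for all $i$. In particular, $\lambda$ is attainable at $v$ if and only if $\theta$ is $v$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric matrices with $Bv=v$ and the spectrum in (i) are the matrices $vv^\top-P$ with $P\in\Orb(v^\perp,t)$. If such a matrix is nonnegative, then $P_{ii}\le v_i^2$ for all $i$. Conversely, these inequalities imply $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le v_iv_j$, because $P$ is positive semidefinite. This proves (i).

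Assume that $q_A$ is spherically quasi-convex. We claim that $q_A\le\lambda_2$ on $\C$. Suppose that $x\in\C$ and $c:=q_A(x)>\lambda_2$. Then $A-cI$ is negative definite on some plane, and this plane contains a vector $h\ne0$ orthogonal to $(A-cI)x$. For $s\ne0$,
\[
\langle(A-cI)(x+sh),x+sh\rangle=s^2\langle(A-cI)h,h\rangle<0 .
\]
Thus $\varphi_A(x\pm sh)<\varphi_A(x)$ for small $s>0$, contrary to Theorem~\ref{th:FNX}(i). The claim follows, and by continuity $A_{ii}\le\lambda_2$ for all $i$. A minimizer $v\in\C$ is a local minimizer of $q_A$ on the sphere, so $Av=\lambda_1v$. The spectral decomposition now gives \eqref{eq:form}, and $A_{ii}\le\lambda_2$ means that $P_{ii}\le v_i^2$.

Conversely, \eqref{eq:form} gives $Av=\lambda_1v$, so $v$ is a minimizer. By the proof of (i), the matrix $\lambda_2I-A$ is nonnegative, and hence copositive. Theorem~\ref{th:FNX}(ii) completes the proof.
\end{proof}

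The proof of the claim did not use $\lambda_1<\lambda_2$. It shows that a spherically quasi-convex $q_A$ with $\lambda_1=\lambda_2$ is constant, so nothing is lost by excluding this case.

We can now state the main result for an arbitrary minimizer. With $t=\theta$, it is a statement about attainable spectra. By Lemma~\ref{lem:reduce}(i), it is also a statement about symmetric nonnegative matrices with a prescribed Perron vector.

\begin{theorem}\label{th:general}
\begin{enumerate}
\item[(i)] If $t_1+\dots+t_k\le\sigma_k$ for $k=1,\dots,n-1$, then $t$ is $v$-admissible.
\item[(ii)] If $t$ is $v$-admissible, then $t_1+\dots+t_{n-1}\le1$ and
\[
t_1+\dots+t_k\le(1+t_k)\sigma_k,\qquad k=1,\dots,n-1 .
\]
\end{enumerate}
In particular, the condition in (i) is necessary up to the factor $1+t_{n-1}$, which is at most $2$ for $v$-admissible lists.
\end{theorem}

\begin{proof}
Item (i) is Theorem~\ref{th:subspace} with $L=v^\perp$ and $p_i=v_i^2$.

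For (ii), let $P=\sum_jt_jw^j(w^j)^\top\in\Orb(v^\perp,t)$ satisfy $P_{ii}\le v_i^2$ for all $i$. Taking the trace gives $\sum_jt_j\le1$. Let $J$ index the $k$ smallest components of $v$, and put $c_j:=\sum_{i\in J}(w^j_i)^2\in[0,1]$. Since $v,w^1,\dots,w^{n-1}$ is an orthonormal basis of $\R^n$, we have $\sum_jc_j=k-\sigma_k$. Therefore,
\begin{align*}
\sigma_k\ge\sum_{i\in J}P_{ii}
&=t_k(k-\sigma_k)+\sum_{j=1}^{n-1}(t_j-t_k)c_j\\
&\ge t_k(k-\sigma_k)+\sum_{j=1}^k(t_j-t_k)=t_1+\dots+t_k-t_k\sigma_k .\qedhere
\end{align*}
\end{proof}

Condition \eqref{eq:old} guarantees spherical quasi-convexity for every choice of the remaining eigenvectors. The next corollary gives the exact bound of that kind, and shows what is gained by choosing these eigenvectors well.

\begin{corollary}\label{cor:alpha}
Let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ and $\alpha=\min_iv_i$. Consider the symmetric matrices $A$ with this spectrum and with $Av=\lambda_1v$.
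\begin{enumerate}
\item[(i)] The function $q_A$ is spherically quasi-convex on $\C$ for all of them if and only if $\theta_{n-1}\le\alpha^2/(1-\alpha^2)$.
\item[(ii)] It is so for at least one of them if $\theta_1+\dots+\theta_{n-1}\le(n-1)\alpha^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The projection of $e^i$ onto $v^\perp$ has squared norm $1-v_i^2$. Hence the maximum of $P_{ii}$ over $\Orb(v^\perp,\theta)$ is $\theta_{n-1}(1-v_i^2)$, and (i) follows from Lemma~\ref{lem:reduce}(ii). Since $\theta$ is nondecreasing, the hypothesis of (ii) gives $\theta_1+\dots+\theta_k\le k\alpha^2\le\sigma_k$ for all $k\le n-1$. Thus Theorem~\ref{th:general}(i) applies.
\end{proof}

The following three examples show how far Theorem~\ref{th:general} can be improved. All of them have $t_1=0$, so they correspond to spectra of quadratic functions.

\begin{example}\label{ex:upper}
The necessary condition is attained for every value $\tau\in(0,1]$ of $t_{n-1}$. Take any $v\in\C$ with $v_n^2=1/(1+\tau)$, and let $x:=(v_1,\dots,v_{n-1},-\tau v_n)^\top$. Then $x\perp v$, $\|x\|^2=\tau$ and $x_i^2\le v_i^2$ for all $i$. The matrix $P=xx^\top$ shows that $(0,\dots,0,\tau)$ is $v$-admissible. Since $\sigma_{n-1}=\tau/(1+\tau)$, equality holds in Theorem~\ref{th:general}(ii) for $k=n-1$.
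\end{example}

\begin{example}\label{ex:odd}
The sufficient condition can also be exact. Let $n$ be odd and $v=u$. By Theorem~\ref{th:general}(i), the list $(0,\dots,0,\tau)$ is $u$-admissible if $0\le\tau\le\sigma_{n-1}=1-1/n$. Conversely, if it is $u$-admissible, then $P=xx^\top/n$, where
\[
|x_i|\le1,\qquad\sum_ix_i=0,\qquad\|x\|^2=n\tau .
\]
Either the positive or the negative components of $x$ number at most $(n-1)/2$, and the two groups have the same sum in absolute value. Hence $n\tau\le\sum_i|x_i|\le n-1$.
\end{example}

\begin{example}\label{ex:np}
Given positive integers $a_1,\dots,a_n$, define $v\in\C$ by $v_i^2=a_i/(a_1+\dots+a_n)$. The list $\lambda=(-1,0,\dots,0,1)$ has $\theta=(0,\dots,0,1)$. Thus it is attainable at $v$ if and only if some unit vector $w\perp v$ has $w_i^2\le v_i^2$ for all $i$. These inequalities force $w_i=\pm v_i$, so the condition is that $\sum_i\pm a_i=0$ for some choice of signs. This is the NP-complete problem {\sc Partition} \cite{Karp}. Hence deciding attainability is NP-hard when $v$ is given by the rational numbers $v_i^2$.
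\end{example}

\subsection{Spherically quasi-convex quadratic functions minimized at the center}\label{sec:center}

We now take $v=u$, the case of the explicit matrices in \cite[Example~3]{FNX1}. Here Proposition~\ref{pr:flat} gives sharper results.

\begin{theorem}\label{th:center}
Let $s:=t_1+\dots+t_{n-1}$.
\begin{enumerate}
\item[(i)] If $n$ is even, then $t$ is $u$-admissible if and only if $s\le1$.
\item[(ii)] If $n$ is odd, then $t$ is $u$-admissible whenever $s\le1-1/n$. For every $s>1-1/n$, the list $(0,\dots,0,s)$ is not $u$-admissible.
\item[(iii)] If $n\ge9$ is odd and $t_3\le s/(n-1)\le t_{n-3}$, then $t$ is $u$-admissible if and only if $s\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition $s\le1$ is necessary by Theorem~\ref{th:general}(ii). In cases (i) and (iii), Proposition~\ref{pr:flat} gives $P\in\Orb(u^\perp,t)$ with $P_{ii}=s/n$ for all $i$. If $s\le1$, then $P_{ii}\le u_i^2$.

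In case (ii), the inequality $s\le1-1/n$ gives $t_1+\dots+t_k\le ks/(n-1)\le k/n=\sigma_k$, so Theorem~\ref{th:general}(i) applies. The last assertion is Example~\ref{ex:odd}.
\end{proof}

For $t=\theta$ we have $s=\sum_{i\ge3}(\lambda_i-\lambda_2)/(\lambda_2-\lambda_1)$. In particular, for even $n$, a list $\lambda_1<\lambda_2\le\dots\le\lambda_n$ is attainable at the center if and only if its mean is at most $\lambda_2$.

\begin{example}
Let $n=6$ and $\lambda=(-60,0,6,12,18,24)$, so that $s=1$. The construction in Proposition~\ref{pr:flat} leads to
\[
A=-\begin{bmatrix}E&F\\F&E\end{bmatrix},\qquad
E=\begin{bmatrix}0&15&7\\15&0&7\\7&7&0\end{bmatrix},\qquad
F=\begin{bmatrix}13&10&15\\10&13&15\\15&15&16\end{bmatrix}.
\]
The eigenvalues of $E+F$ are $60,-6,-12$, and those of $E-F$ are $0,-18,-24$. Moreover, $Au=-60u$ and $\lambda_2I-A=-A$ is nonnegative. Hence $q_A$ is spherically quasi-convex on $\C$ with minimizer $u$. With the same $\lambda_1$ and $\lambda_2$, condition \eqref{eq:old} requires $\lambda_6\le5/2$.
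\end{example}

We close the section with the application to doubly stochastic matrices.

\begin{corollary}\label{cor:ds}
Let $n\ge3$ and $0\le t_1\le\dots\le t_{n-1}$, with sum $s$. The list $(1,-t_1,\dots,-t_{n-1})$ is the spectrum of a symmetric doubly stochastic matrix in each of the following cases:
\begin{enumerate}
\item[(i)] $n$ is even and $s\le1$;
\item[(ii)] $n$ is odd and $s\le1-1/n$;
\item[(iii)] $n\ge9$ is odd, $s\le1$ and $t_3\le s/(n-1)\le t_{n-3}$.
\end{enumerate}
In none of these cases can the bound on $s$ be increased.
\end{corollary}

\begin{proof}
A symmetric nonnegative matrix $B$ is doubly stochastic exactly when $Bu=u$. The result follows from Lemma~\ref{lem:reduce}(i) and Theorem~\ref{th:center}.
\end{proof}

Thus \cite[Problem~1]{GK} has a positive answer in order $n\ge3$ if and only if $n$ is even or $\delta\ge1/n$. It has a positive answer in all these orders at once if and only if $\delta\ge1/3$.

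\section{Final remarks}\label{sec:final}

For an arbitrary minimizer, Theorem~\ref{th:general} determines the attainable spectra up to the factor $1+\theta_{n-1}$. By Example~\ref{ex:np}, an exact criterion that can be checked in polynomial time does not exist unless $\mathrm P=\mathrm{NP}$. At the center, the description is complete for even $n$. For odd $n$, we have not classified the lists with $1-1/n<s\le1$ that fall outside Theorem~\ref{th:center}(iii). Also, the proof of Theorem~\ref{th:subspace} uses compactness, and it would be useful to turn it into a finite algorithm.

Theorem~\ref{th:subspace} has a geometric consequence that may be of independent interest. Take $p=\one$ and consider the ellipsoid $\{P^{1/2}x:\|x\|\le1\}$. It follows that every $d$-dimensional central section of the cube $[-1,1]^n$ contains a congruent copy of every ellipsoid whose $d$ semi-axes have sum of squares at most $d$. Coordinate sections show that the bound $d$ is the best possible.

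\end{document}
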